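\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,mathtools,amssymb,amsthm,empheq,xcolor,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand{\bluebox}[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
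\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}

\title{\textsf{Firmly nonexpansive iterates converge strongly\\
when their Ces\`aro means converge fast enough}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
The iterates of a firmly nonexpansive mapping with a fixed point may converge only weakly (Genel and Lindenstrauss, 1975). This can happen even when their Ces\`aro means converge strongly (Bauschke and Tung, 2026).

We determine exactly how fast the means can converge in this situation. A decreasing rate $(r_n)$ for the means forces strong convergence of the iterates if and only if $\sum_n 1/(n^{3/2}r_n)=\infty$. Thus the rate $\ln n/\sqrt n$ suffices, whereas $(\ln n)^{1+\varepsilon}/\sqrt n$ does not. Behind this test is a universal inequality that converts a rate for the means into a rate for the iterates. For instance, $1/\sqrt n$ is converted into $1/\ln n$, and this is optimal. The extremal orbits are built from differences of Gaussians. Negative inner products are essential: for acute orbits, which include those of Bauschke and Tung, we obtain a different exact test, with borderline rate $(\ln n/n)^{1/4}$.
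\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{empheq}[box=\bluebox]{equation}
\text{$\bX$ is a real Hilbert space of infinite dimension,}
\end{empheq}
whose inner product and norm are written $\scal{\cdot}{\cdot}$ and $\|\cdot\|$. Given $\bT\colon\bX\to\bX$ and $\bx_1\in\bX$, we denote the iterates and their Ces\`aro means by
\begin{empheq}[box=\bluebox]{equation}
\bx_n:=\bT^{n-1}\bx_1\quad\text{and}\quad \by_n:=\frac1n\sum_{k=1}^n\bx_k .
\end{empheq}
For $\alpha\in\left]0,1\right[$, the mapping $\bT$ is $\alpha$-averaged if $\bT=(1-\alpha)\Id+\alpha\bN$ with $\bN$ nonexpansive. The case $\alpha=1/2$ is that of firmly nonexpansive mappings. When an averaged mapping has a fixed point, both $(\bx_n)_{n\geq1}$ and $(\by_n)_{n\geq 1}$ converge weakly to the same fixed point (see \cite[Chapter~5]{BC}). The convergence is strong for linear and, more generally, odd mappings \cite{BBR}. In general it need not be, as Genel and Lindenstrauss \cite{GL}, G\"uler \cite{Guler}, and Hundal \cite{Hundal} have shown.

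For proximal mappings, passing to the means makes no difference:

\begin{fact}[Bauschke--Tung]\label{f:prox}
{\rm (See \cite[Theorem~3.1]{BT2}.)}
If $\bT$ is a proximal mapping, or a composition of two proximal mappings, and $\Fix\bT\neq\varnothing$, then $\bx_n-\by_n\to\bzero$.
\end{fact}

For firmly nonexpansive mappings, it can make a difference:

\begin{fact}[Bauschke--Tung]\label{f:BT}
{\rm (See \cite[Section~6, Theorem~7.1, and the proof of Theorem~7.6]{BT}.)}
Let $(d_n)_{n\geq1}\in\ell^2\smallsetminus\ell^1$ be a sequence of positive mesh increments such that
\begin{equation}\label{e:mesh}
d_1\leq\frac18\quad\text{and}\quad(\forall n\geq1)\;\; d_{n+1}\leq\frac{d_n}{1+64d_n^2}.
\end{equation}
Then there are a firmly nonexpansive $\bT\colon\bX\to\bX$ with $\Fix\bT=\{\bzero\}$ and a point $\bx_1$ such that $\inf_n\|\bx_n\|>0$, all inner products $\scal{\bx_m}{\bx_n}$ are positive, and
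\begin{equation}\label{e:BTrate}
(\forall n\geq 1)\quad\|\by_n\|^2\leq\frac{1+\sqrt\pi}{nd_n}.
\end{equation}
\end{fact}

For the mesh $d_n=n^{-3/4}/16$ of \cite[Example~7.7]{BT}, the means are therefore $O(n^{-1/8})$, although the iterates stay away from the fixed point. How much faster could the means be? And if they are too fast for this to happen, what do they reveal about the speed of the iterates? These questions seem not to have been raised before. \emph{The aim of this paper is to answer them.}

By a \emph{rate} we mean any sequence of real numbers $r_1\geq r_2\geq\cdots>0$. With a rate we associate
\begin{empheq}[box=\bluebox]{equation}
\sigma_n:=\sum_{k=1}^n\frac{1}{k^{3/2}\,r_k}.
\end{empheq}
We prove four results about firmly nonexpansive mappings.

\begin{itemize}
\item[\bf R1] If $\bp\in\Fix\bT$ and $\|\by_n-\bp\|\leq r_n$ for all $n$, then $\|\bx_{16n}-\bp\|\leq C/\sigma_n$ for all $n$, where $C$ is an absolute constant (see Theorem~\ref{t:upper}, which also covers averaged mappings).
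\item[\bf R2] This bound is attained up to a constant factor, for all $n$ by a single orbit, whenever $\inf_n\sqrt n\,r_n>0$. The same is true for $r_n=n^{-b}$ with $1/2<b<1$ (see Theorem~\ref{t:lower}).
\item[\bf R3] A rate for the means forces strong convergence of the iterates if and only if $\sigma_n\to\infty$ (see Theorem~\ref{t:test}).
\item[\bf R4] For orbits with nonnegative inner products, the test becomes $\sum_n1/(n^2r_n^4)=\infty$, and the orbits of Fact~\ref{f:BT} are extremal in this class (see Theorem~\ref{t:acute}). In particular, their means are never $O(n^{-1/4})$.
\end{itemize}

In the language of summability theory \cite{Hardy}, \textbf{R1} is a Tauberian remainder theorem. Tauberian arguments for nonexpansive iterations go back at least to Bruck \cite{Bruck78}, who used Lorentz's almost convergence \cite{Lorentz} to characterize \emph{weak} convergence of the iterates. For related quantitative results in the linear theory, see Gomilko and Tomilov \cite{GT} and Seifert \cite{Seifert}. The classical argument, which uses only the step lengths $\|\bx_{n+1}-\bx_n\|$, reaches the rate $\sqrt{\ln n}/\sqrt n$ (see Section~\ref{s:motiv}). To reach the true threshold, we use nonexpansiveness for iterates that are far apart. Our examples follow the plan of \cite{BT}: travel ever more slowly along a Gaussian curve, let the norm decrease, and extend by the Kirszbraun--Valentine theorem, as was already done in \cite{GL}. The new ingredient is a second Gaussian, of opposite sign and varying width.

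Section~\ref{s:motiv} explains where the series comes from, and Section~\ref{s:aux} contains two lemmas. The estimates behind \textbf{R1} are in Section~\ref{s:corr}. We build the extremal curve in Section~\ref{s:curve} and sample it in Section~\ref{s:seq}. The proofs of \textbf{R1}--\textbf{R3} are completed in Section~\ref{s:main}, and Section~\ref{s:acute} is devoted to \textbf{R4}.

Unexplained notation is as in \cite{BC}. In particular, $\NN=\{0,1,2,\ldots\}$, and ``decreasing'' is meant in the weak sense.

\section{Motivation for the series and the difference of Gaussians}
\label{s:motiv}

This section is informal, and no proof depends on it.

Consider a firmly nonexpansive orbit with fixed point $\bzero$, with $\|\bx_n\|\approx1$, and with $\|\by_n\|\leq r_n$. Its step lengths $d_n$ are square summable. About $1/d_n$ consecutive iterates point in nearly the same direction, while the partial sums have size at most $nr_n$. Hence $1/(nr_n)\lesssim d_n$, and so $\sum_n1/(nr_n)^2<\infty$. This rules out the rate $\sqrt{\ln n}/\sqrt n$, but not $\ln n/\sqrt n$.

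Partial sums of size $1/d_n$ would require a great deal of cancellation. To see what cancellation costs, let a Gaussian bump travel through $L^2(\RR)$ with speed $\nu$. Subtract from it a concentric Gaussian of small height $\lambda$ and width $1/\lambda$. The difference has integral zero, and its antiderivative has norm of order $1/\sqrt\lambda$. The partial sums thus have size $1/(\nu\sqrt\lambda)$.

Between the times $n$ and $2n$, the norm now has to decrease for two reasons. Firm nonexpansiveness demands a relative loss of order $n\nu^2$. In addition, some inner products are negative, of order $-\lambda$. As the motion slows down, certain pairs of points therefore drift apart, and preventing this costs a relative loss of order $\lambda$. The two costs balance when
\begin{equation}
\nu^2=\frac{\lambda}{n},\quad\text{in which case}\quad r_n\approx\frac{1}{n\nu\sqrt\lambda}=\frac{1}{\lambda\sqrt n}.
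\end{equation}
Let $\lambda$ depend on $n$. The norm has a positive limit when $\sum_n\lambda(n)/n<\infty$, that is, when $\sum_n 1/(n^{3/2}r_n)<\infty$. We shall carry out this construction and also prove that no orbit does better.

\section{Auxiliary results}
\label{s:aux}

The first lemma lets us dispense with regularity assumptions on the rate.

\begin{lemma}\label{l:thin}
Let $J\subseteq\NN$ be finite and nonempty, and let $(a_j)_{j\in J}$ be positive numbers. Then there are $j_1<\cdots<j_L$ in $J$ such that
\begin{equation}
\sum_{j\in J}a_j\leq4\sum_{l=1}^La_{j_l}
\quad\text{and}\quad
(\forall\, 2\leq l\leq L)\;\; a_{j_l}\leq2^{(j_l-j_{l-1})/2}a_{j_{l-1}}.
\end{equation}
\end{lemma}
\begin{proof}
Call $j\in J$ a leader if it maximizes $i\mapsto2^{-i/2}a_i$ over $J\cap\left[j,\infty\right[$, and let $j_1<\cdots<j_L$ be the leaders. The second inequality holds by definition. For any $j\in J$, a maximizer $j^*$ over $J\cap\left[j,\infty\right[$ is a leader, and $a_j\leq2^{-(j^*-j)/2}a_{j^*}$. The first inequality follows because $\sum_{i\geq0}2^{-i/2}<4$.
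\end{proof}

The second lemma produces an extension with only one fixed point. The countable convex combination in its proof is a device of Bruck \cite{Bruck73}.

\begin{lemma}\label{l:ext}
Let $(\bx_n)_{n\geq1}$ be any sequence in $\bX$ such that $\bx_n\weakly\bzero$ and, for all $m,n\geq1$,
\begin{subequations}\label{e:firm}
\begin{align}
\|\bx_{n+1}-\bx_{m+1}\|^2+\|(\bx_{n+1}-\bx_{m+1})-(\bx_n-\bx_m)\|^2&\leq\|\bx_n-\bx_m\|^2,\label{e:firm1}\\
\|\bx_{n+1}\|^2+\|\bx_{n+1}-\bx_n\|^2&<\|\bx_n\|^2.\label{e:firm2}
\end{align}
\end{subequations}
Then there is a firmly nonexpansive $\bT\colon\bX\to\bX$ with $\Fix\bT=\{\bzero\}$ and $\bT\bx_n=\bx_{n+1}$ for all $n\geq1$.
\end{lemma}
\begin{proof}
Let $\bY$ be the closed linear span of the sequence, and set $\bz_n:=2\bx_{n+1}-\bx_n$. Then $\bz_n\weakly\bzero$, and the parallelogram law turns \eqref{e:firm} into
\[
\|\bz_n-\bz_m\|\leq\|\bx_n-\bx_m\|\quad\text{and}\quad\|\bz_n\|<\|\bx_n\|.
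\]
Let $\mathcal N$ be the set of nonexpansive $\bN\colon\bY\to\bY$ with $\bN\bzero=\bzero$ and $\bN\bx_n=\bz_n$ for all $n$. The Kirszbraun--Valentine theorem states that a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space (see, e.g., \cite{Bauschke07}). Hence $\mathcal N\neq\varnothing$.

Suppose that some $\bv\in\bY\smallsetminus\{\bzero\}$ is fixed by every member of $\mathcal N$, and set $\bw:=\bv/2$. The affine function $\|\bx_n-\cdot\|^2-\|\bz_n-\cdot\|^2$ is positive at $\bzero$ and nonnegative at $\bv$. Thus $\|\bz_n-\bw\|<\|\bx_n-\bw\|$ for every $n$. For $\varepsilon\in\left]0,1\right[$, we have
\[
\|\bz_n-(1-\varepsilon)\bw\|^2\leq\|\bz_n-\bw\|^2+\varepsilon\big(2\scal{\bz_n}{\bw}-\|\bw\|^2\big),
\]
and the last bracket is negative for all but finitely many $n$. So there is an $\varepsilon$ with $\|\bz_n-(1-\varepsilon)\bw\|\leq\|\bx_n-\bw\|$ for all $n$. Extending again, we obtain $\bN\in\mathcal N$ with $\bN\bw=(1-\varepsilon)\bw$. This is impossible, since $\Fix\bN$ is convex and contains $\bzero$ and $\bv$.

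The open sets $\bY\smallsetminus\Fix\bN$, where $\bN\in\mathcal N$, therefore cover $\bY\smallsetminus\{\bzero\}$. Because $\bY$ is separable, a sequence $(\bN_i)_{i\geq1}$ suffices for this. Set $\bN:=\sum_{i\geq1}2^{-i}\bN_i\in\mathcal N$. If $\bN\bv=\bv$, then $\|\bN_i\bv\|\leq\|\bv\|$ and strict convexity give $\bN_i\bv=\bv$ for all $i$, whence $\bv=\bzero$. Thus $\bT:=\frac12(\Id+\bN)P_{\bY}$ has the required properties.
\end{proof}

We shall also use \emph{rescaling}. For $c>0$, replacing $\bT$ by $c\bT(\cdot/c)$ and $\bx_1$ by $c\bx_1$ multiplies all iterates and means by $c$, and it preserves $\alpha$-averagedness.

\section{The correlations of an orbit}
\label{s:corr}

In this section, $(r_n)_{n\geq1}$ is a rate and
\begin{empheq}[box=\bluebox]{equation}\label{e:standing}
\text{$\bT$ is $\alpha$-averaged,}\quad \bT\bzero=\bzero,\quad\text{and}\quad(\forall n\geq1)\;\;\|\by_n\|\leq r_n.
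\end{empheq}
We abbreviate
\[
\beta:=\min\Big\{1,\frac{1-\alpha}{\alpha}\Big\},\quad e_n:=\|\bx_n\|^2,\quad d_n:=\|\bx_{n+1}-\bx_n\|,\quad\bS_n:=\sum_{k=1}^n\bx_k.
\]
The sequences $(e_n)_{n\geq1}$ and $(d_n)_{n\geq1}$ are decreasing. By \cite[Proposition~4.35]{BC} and \eqref{e:standing},
\begin{equation}\label{e:basic}
\beta d_n^2\leq e_n-e_{n+1}\quad\text{and}\quad(\forall n\geq N)\;\;\|\bS_n\|\leq nr_N.
\end{equation}

\subsection{One scale}

We begin with the classical step-length argument, arranged so that $\|\bx_1\|$ does not appear.

\begin{lemma}\label{l:one}
For every $N\geq1$, we have $\|\bx_{3N}\|\leq23\sqrt{N/\beta}\;r_N$.
\end{lemma}
\begin{proof}
Let $B$ be the maximum of $\sqrt m\,\|\bx_{N+m}\|$ over $1\leq m\leq2N$. Fix a maximizer $m$, and set $n:=N+m$ and $n':=N+\lceil m/2\rceil$. By \eqref{e:basic},
\[
\frac{\beta m}{2}d_n^2\leq\beta\sum_{i=n'}^nd_i^2\leq e_{n'}\leq\frac{2B^2}{m},
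\]
so $d_n\leq2B/(m\sqrt\beta)$. Now set $k:=\lceil\sqrt{\beta m}/2\rceil\leq N$. Since $\|\bx_{n+h}-\bx_n\|\leq hd_n$, we obtain
\[
\frac{B}{\sqrt m}=\|\bx_n\|\leq\frac{\|\bS_{n+k-1}-\bS_{n-1}\|}{k}+\frac{k-1}{2}d_n
\leq\frac{16Nr_N}{\sqrt{\beta m}}+\frac{B}{2\sqrt m}.
\]
Hence $\sqrt{2N}\,\|\bx_{3N}\|\leq B\leq32Nr_N/\sqrt\beta$.
\end{proof}

\subsection{Two scales}

For an integer $k\geq1$, consider the one-sided Fej\'er weights $w_k(0):=1/2$ and $w_k(h):=\max\{0,1-h/k\}$ for $h\geq1$. They increase with $k$, and $\sum_{h\geq0}w_k(h)=k/2$. Our main tool is the averaged correlation
\begin{empheq}[box=\bluebox]{equation}
F_N(k):=\frac1N\sum_{n=N+1}^{2N}\;\sum_{h\geq0}w_k(h)\scal{\bx_n}{\bx_{n+h}}.
\end{empheq}

\begin{lemma}\label{l:F}
Let $M,N,k,K$ be positive integers. Then the following hold:
\begin{enumerate}[label=\rm(\roman*)]
\item\label{F1} $F_N(k)\leq ke_N/2$ and $|F_N(k)|\leq13r_N^2(N^2/k+k)$.
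\item\label{F2} If $\|\bx_{2N}\|\geq1$ and $(k-1)d_N\leq1/2$, then $F_N(k)\geq k/4$.
\item\label{F3} If $2M\leq N$ and $k\leq K\leq N$, then
\[
F_N(k)\leq F_M(k)+F_N(K)-F_M(K)+\frac K2(e_M-e_{3N}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{F1}: The first bound follows from Cauchy--Schwarz. For the second, set $\bZ_n:=\frac1k\sum_{h=0}^{k-1}\bS_{n+h}$. Then
\[
\sum_{h\geq0}w_k(h)\bx_{n+h}=\bZ_n-\frac{\bS_{n-1}+\bS_n}{2}
\quad\text{and}\quad
\bZ_{n+1}-\bZ_n=\frac{\bS_{n+k}-\bS_n}{k}.
\]
Writing $\bx_n=\bS_n-\bS_{n-1}$ and summing by parts, we get
\begin{align*}
NF_N(k)&=\scal{\bS_{2N}}{\bZ_{2N}}-\scal{\bS_N}{\bZ_N}-\frac1k\sum_{n=N}^{2N-1}\scal{\bS_n}{\bS_{n+k}-\bS_n}\\
&\qquad-\tfrac12\big(\|\bS_{2N}\|^2-\|\bS_N\|^2\big).
\end{align*}
By \eqref{e:basic},
\[
|F_N(k)|\leq r_N^2\Big(3(2N+k)+\frac{2N(4N+k)}{k}+2N\Big)=r_N^2\Big(10N+3k+\frac{8N^2}{k}\Big).
\]
It remains to use $2N\leq N^2/k+k$.

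\ref{F2}: For $N<n\leq2N$ and $0\leq h<k$, we have $\scal{\bx_n}{\bx_{n+h}}\geq\|\bx_n\|(\|\bx_n\|-hd_N)\geq1/2$.

\ref{F3}: Let $M<m\leq2M$, $N<n\leq2N$, and $0\leq h<K$. Because $m\leq n$, nonexpansiveness gives $\|\bx_n-\bx_{n+h}\|\leq\|\bx_m-\bx_{m+h}\|$. Therefore
\[
\scal{\bx_n}{\bx_{n+h}}-\scal{\bx_m}{\bx_{m+h}}\geq\tfrac12(e_n+e_{n+h}-e_m-e_{m+h})\geq-(e_M-e_{3N}).
\]
Multiply by $w_K(h)-w_k(h)\geq0$, sum over $h$, and average over $m$ and $n$.
\end{proof}

\subsection{Many scales}

Set
\begin{equation}\label{e:aj}
(\forall j\in\NN)\quad a_j:=\frac{1}{2^j\,r_{4^j}}.
\end{equation}
Lemma~\ref{l:one} bounds each of these numbers separately:
\begin{equation}\label{e:single}
a_j\|\bx_{4^{j+1}}\|\leq23/\sqrt\beta.
\end{equation}
The key step is to bound their sum over any period in which the norm changes by a factor of at most two.

\begin{proposition}\label{p:phase}
There is an absolute constant $C_0$ with the following property. If $J\subseteq\NN$ is finite and $1\leq\|\bx_{4^{j+1}}\|\leq\|\bx_{4^j}\|\leq2$ for all $j\in J$, then $\sum_{j\in J}a_j\leq C_0/\sqrt\beta$.
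\end{proposition}
\begin{proof}
\emph{Step~1: Selecting the scales.}
The indices with $r_{4^j}>2^{-j/2}/11$ satisfy $a_j<11\cdot2^{-j/2}$, so they contribute less than $44$. Remove them. If any indices remain, apply Lemma~\ref{l:thin} to them, and set
\[
N_l:=4^{j_l},\quad q_l:=r_{N_l},\quad s_l:=N_lq_l.
\]
Then
\begin{equation}\label{e:selected}
a_{j_l}=\frac{\sqrt{N_l}}{s_l},\quad 13q_l^2\leq\frac18,\quad\sum_{l=1}^Lq_l^2\leq1,\quad\text{and}\quad s_l\geq\sqrt2\,s_{l-1}\;\text{ if } l\geq2.
\end{equation}
For $2\leq l\leq L$, define
\[
\varepsilon_l:=e_{N_{l-1}}-e_{3N_l}+q_{l-1}^2>0.
\]
The intervals $\left[N_{l-1},N_l\right[$ are pairwise disjoint, and so are the intervals $\left[N_l,3N_l\right[$. Since $e_{N_1}\leq4$, it follows that
\begin{equation}\label{e:budget}
\sum_{l=2}^L\varepsilon_l\leq4+4+1=9.
\end{equation}
Finally, set
\[
P_l:=\max\Big\{0,\;\sup_{k\geq1}\big(F_{N_l}(k)-13q_l^2k\big)\Big\}.
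\]
Lemma~\ref{l:F}\ref{F1} gives $P_l\leq\sup_k\min\{2k,13s_l^2/k\}\leq6s_l$.

\emph{Step~2: Correlations build up only if the norm drops.}
We claim that
\begin{equation}\label{e:rec}
(\forall\, 2\leq l\leq L)\quad P_l\leq P_{l-1}+105s_l\sqrt{\varepsilon_l}.
\end{equation}
Set $K:=\lceil s_l/\sqrt{\varepsilon_l}\rceil$. Because $q_l^2\leq q_{l-1}^2\leq\varepsilon_l$, we have $K\leq N_l$. If $k\geq K$, then Lemma~\ref{l:F}\ref{F1} yields
\[
F_{N_l}(k)-13q_l^2k\leq13s_l^2/K\leq13s_l\sqrt{\varepsilon_l}.
\]
If $1\leq k<K$, then $K\geq2$ and hence $K\leq2s_l/\sqrt{\varepsilon_l}$. In this case, Lemma~\ref{l:F}\ref{F3} and \ref{F1} yield
\begin{align*}
F_{N_l}(k)&\leq F_{N_{l-1}}(k)+|F_{N_l}(K)|+|F_{N_{l-1}}(K)|+\tfrac12K\varepsilon_l\\
&\leq\big(P_{l-1}+13K\varepsilon_l\big)+26\big(s_l^2/K+K\varepsilon_l\big)+\tfrac12K\varepsilon_l\\
&\leq P_{l-1}+105s_l\sqrt{\varepsilon_l}.
\end{align*}
This proves \eqref{e:rec}. In view of \eqref{e:selected},
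\[
\frac{P_l}{s_l}\leq\frac{1}{\sqrt2}\,\frac{P_{l-1}}{s_{l-1}}+105\sqrt{\varepsilon_l}.
\]
Let $Q$ be the Euclidean norm of $(P_l/s_l)_{1\leq l\leq L}$. The triangle inequality and \eqref{e:budget} give $Q\leq6+Q/\sqrt2+315$, and so $Q\leq1100$.

\emph{Step~3: Short steps create correlations.}
Let $2\leq l\leq L$. By \eqref{e:basic}, we have $\beta(N_l-N_{l-1})d_{N_l}^2\leq\varepsilon_l$. Hence $d_{N_l}\leq\delta:=\sqrt{2\varepsilon_l/(\beta N_l)}$. Lemma~\ref{l:F}\ref{F2} with $k:=\lceil1/(2\delta)\rceil$ and \eqref{e:selected} now show that
\[
P_l\geq\frac k4-\frac k8\geq\frac{1}{16\delta}\geq\frac{\sqrt{\beta N_l}}{23\sqrt{\varepsilon_l}}.
\]
Thus, by Cauchy--Schwarz and \eqref{e:budget},
\[
\sum_{l=2}^La_{j_l}\leq\frac{23}{\sqrt\beta}\sum_{l=2}^L\frac{P_l}{s_l}\sqrt{\varepsilon_l}\leq\frac{69Q}{\sqrt\beta}.
\]
Moreover, $a_{j_1}\leq23/\sqrt\beta$ by \eqref{e:single}. So we may take $C_0:=44+4(23+69\cdot1100)$.
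\end{proof}

\section{The damping and the curve}
\label{s:curve}

We now drop the assumption \eqref{e:standing} and turn to the examples.

\subsection{The damping}

Call a twice continuously differentiable function $\theta\colon\left[1,\infty\right[\to\RR$ \emph{admissible} if
\begin{empheq}[box=\bluebox]{equation}\label{e:adm}
(\forall t\geq 1)\quad 0<\theta(t)\leq\tfrac12,\quad t|\theta'(t)|\leq\tfrac1{20}\theta(t),\quad t^2|\theta''(t)|\leq\theta(t).
\end{empheq}
For such a function, set
\begin{empheq}[box=\bluebox]{equation}
\gamma(t):=\frac{\theta(t)}{t},\quad\rho(t):=\exp\Big(-\int_1^t\gamma(s)\,ds\Big),\quad R(t):=\frac{\rho(t)}{\sqrt t\,\theta(t)}.
\end{empheq}
The function $\rho$ will be the size of the iterates, and $R$ will control their means. It follows from \eqref{e:adm} that
\begin{equation}\label{e:poly}
\theta(t)\geq\theta(1)t^{-1/20},\quad t^{-1/2}\leq\rho(t)\leq1,\quad\text{and $R$ is decreasing.}
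\end{equation}

\begin{example}[constant damping]\label{ex:const}
Let $1/2<b<1$. Then $\theta\equiv b-1/2$ is admissible, $\rho(n)=n^{1/2-b}$, and $\frac1n\sum_{k=1}^nR(k)=O(n^{-b})$.
\end{example}
\begin{proof}
Here $R(t)=t^{-b}/(b-1/2)$.
\end{proof}

\begin{example}[damping adapted to a rate]\label{ex:adapt}
Let $(r_n)_{n\geq1}$ be a rate with $\inf_n\sqrt n\,r_n>0$. Then there is an admissible $\theta$ such that $\inf_n\sigma_n\rho(n)>0$ and $\frac1n\sum_{k=1}^nR(k)=O(r_n)$.
\end{example}
\begin{proof}
Set $b_k:=1/(k^{3/2}r_k)$, so that $b_k\leq A/k$ for some $A>0$. With $\delta:=1/40$, define
\[
\chi(t):=\frac{t^\delta}{1+t^\delta}\quad\text{and}\quad H(t):=\sum_{k=1}^\infty b_k\,\chi(t/k).
\]
In this proof, a dot denotes the operator $t\frac{d}{dt}$. We have
\[
\dot\chi=\delta\chi(1-\chi),\quad\ddot\chi=\delta(1-2\chi)\dot\chi,\quad\dddot\chi=\delta^2(1-6\chi+6\chi^2)\dot\chi.
\]
Since $\chi(t/k)\leq(t/k)^\delta$, the series for $H$ and for its first three derivatives converge locally uniformly, and
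\[
0<\dot H\leq\delta H,\quad|\ddot H|\leq\delta\dot H,\quad|\dddot H|\leq\delta^2\dot H.
\]
Set $\theta:=\dot H/H\in\left]0,\delta\right]$. Then $\dot\theta=\ddot H/H-\theta^2$ and $\ddot\theta=\dddot H/H-\theta\ddot H/H-2\theta\dot\theta$. Hence $|\dot\theta|\leq2\delta\theta$ and $|\ddot\theta|\leq6\delta^2\theta$. As $t^2\theta''=\ddot\theta-\dot\theta$, the function $\theta$ is admissible. Furthermore,
\[
\rho(t)=\frac{H(1)}{H(t)}\quad\text{and}\quad R(t)=\frac{H(1)}{\sqrt t\,\dot H(t)}.
\]
The first assertion follows from $\sigma_n\geq\sigma_1>0$ and
\[
H(n)\leq\sigma_n+An^\delta\sum_{k>n}k^{-1-\delta}\leq\sigma_n+A/\delta.
\]
For $n\leq k<2n$, we have $b_k\geq(2n)^{-3/2}/r_n$ and $1/3\leq\chi(n/k)\leq1/2$. Thus $\dot H(n)\geq\frac{2\delta}{9}n(2n)^{-3/2}/r_n$, and so $R(n)=O(r_n)$. Finally, $t^{3/4}R(t)$ is increasing because $|\ddot H|\leq\delta\dot H$. Therefore $\frac1n\sum_{k=1}^nR(k)\leq4R(n)=O(r_n)$.
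\end{proof}

\subsection{Gaussians of different widths}

Since $L^2(\RR)$ is linearly isometric to a subspace of $\bX$, we may work in $L^2(\RR)$. For $0<\mu\leq1$ and $a\in\RR$, define
\begin{empheq}[box=\bluebox]{equation}
\bu_\mu(a)\colon\RR\to\RR\colon\xi\mapsto\frac{\mu}{\sqrt[4]{\pi}}\exp\Big(-\frac{\mu^2(\xi-2a)^2}{2}\Big).
\end{empheq}
All these functions have the same integral, and $\bu_1$ is the curve of \cite[Section~3.2]{BT}. Completing the square gives
\begin{equation}\label{e:kernel}
\scal{\bu_\mu(a)}{\bu_{\tilde\mu}(\tilde a)}=\kappa\exp\big(-\kappa^2(a-\tilde a)^2\big),\quad\text{where}\quad\kappa=\kappa(\mu,\tilde\mu):=\sqrt{\frac{2}{\mu^{-2}+\tilde\mu^{-2}}}.
\end{equation}
Note that $\kappa\leq1$ and $\min\{\mu,\tilde\mu\}\leq\kappa\leq\sqrt2\min\{\mu,\tilde\mu\}$. The mapping $(\mu,a)\mapsto\bu_\mu(a)$ is smooth, and the substitution $\eta=\mu(\xi-2a)$ shows that
\begin{equation}\label{e:scaling}
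\big\|(\mu\partial_\mu)^i\partial_a^j\bu_\mu(a)\big\|=C_{ij}\,\mu^{j+1/2}\leq C_{ij},
\end{equation}
where $C_{ij}$ depends only on $i,j\in\NN$.

\subsection{The curve}

Fix an admissible $\theta$, and let $\omega\in\left]0,1/240\right]$ be a constant to be chosen in Proposition~\ref{p:curve}. Define
\begin{subequations}
\begin{empheq}[box=\bluebox]{equation}
\lambda(t):=\omega\theta(t),\quad\nu(t):=\sqrt{\lambda(t)/t},\quad\tau(t):=\int_1^t\nu(s)\,ds,
\end{empheq}
and
\begin{empheq}[box=\bluebox]{equation}
\bx(t):=\rho(t)\big(\bu_1(\tau(t))-\bu_{\lambda(t)}(\tau(t))\big).
\end{empheq}
\end{subequations}
We also need the curve without translation, $\bg(t):=\rho(t)(\bu_1(0)-\bu_{\lambda(t)}(0))$.

In this section and the next, $C$ denotes \emph{absolute} constants, which may change from line to line. In particular, they do not depend on $\theta$ or $\omega$. Positive constants $c$, constants implied by $O(\cdot)$, and the meaning of ``large'' may depend on $\theta$ and $\omega$.

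By \eqref{e:adm} and \eqref{e:poly},
\begin{equation}\label{e:nu}
\nu^2=\omega\gamma,\quad-\nu/t\leq\nu'\leq0,\quad\text{and}\quad\nu\geq ct^{-21/40}.
\end{equation}
In particular, $\nu\geq t^{-2/3}\geq1/t$ for large $t$. We also have $|\rho'|\leq\rho/t$, $|\rho''|\leq\rho/t^2$, $|(\ln\lambda)'|\leq1/t$, and $|(\ln\lambda)''|\leq2/t^2$. The chain rule and \eqref{e:scaling} therefore yield, for large $t$,
\begin{equation}\label{e:derivs}
\|\bg'\|\leq C\rho/t,\quad\|\bg''\|\leq C\rho/t^2,\quad\|\bx'\|\leq C\rho\nu,\quad\|\bx''\|\leq C\rho\nu^2.
\end{equation}
Next, \eqref{e:kernel} gives
\begin{equation}\label{e:norm}
\|\bx\|^2=\|\bg\|^2=\rho^2f,\quad\text{where}\quad f:=1+\lambda-\frac{2\sqrt2\,\lambda}{\sqrt{1+\lambda^2}}\in\big[\tfrac12,1\big]\quad\text{and}\quad|f'|\leq C\omega\gamma.
\end{equation}

The following result is a continuous-time form of \eqref{e:firm}. We write $\DD:=\partial_s+\partial_t$.

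\begin{proposition}\label{p:curve}
If $\omega$ is a sufficiently small absolute constant, then there is $t_0\geq1$ such that, whenever $t_0\leq s\leq t$,
\begin{subequations}
\begin{align}
\frac{d}{dt}\|\bx(t)\|^2+2\|\bx'(t)\|^2&\leq-\tfrac12\gamma(t)\rho(t)^2,\label{e:c1}\\
\DD\|\bx(t)-\bx(s)\|^2+\|\bx'(t)-\bx'(s)\|^2&\leq0.\label{e:c2}
\end{align}
\end{subequations}
Moreover, for each fixed $s\geq 1$, we have $\scal{\bx(s)}{\bx(t)}\to0$ as $t\to\infty$.
\end{proposition}
\begin{proof}
\eqref{e:c1}: By \eqref{e:nu}--\eqref{e:norm}, for large $t$ the left side is at most
\[
-2\gamma\rho^2f+\rho^2f'+C\rho^2\nu^2\leq(-1+C\omega)\gamma\rho^2.
\]
This gives \eqref{e:c1} when $\omega$ is small.

\eqref{e:c2}: Let $1\leq s<t$, and set $h:=\tau(t)-\tau(s)$. Since $\DD h=\int_s^t\nu'$, we deduce from \eqref{e:nu} that
\begin{equation}\label{e:h}
h\geq(t-s)\nu(t)\quad\text{and}\quad-h/s\leq\DD h\leq0.
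\end{equation}
Set
\[
\kappa_0:=1,\quad\kappa_1:=\kappa(\lambda(s),1),\quad\kappa_2:=\kappa(1,\lambda(t)),\quad\kappa_3:=\kappa(\lambda(s),\lambda(t)),\quad\zeta_i:=\kappa_i^2h^2.
\]
The logarithmic derivative of $\kappa$ is a convex combination of the logarithmic derivatives of its two arguments. Hence
\begin{equation}\label{e:Dk}
|\DD\kappa_i|\leq\kappa_i/s\quad\text{and}\quad|\DD\zeta_i|\leq4\zeta_i/s.
\end{equation}
By \eqref{e:kernel},
\begin{equation}\label{e:gram}
\scal{\bx(s)}{\bx(t)}=\rho(s)\rho(t)\big(\kappa_0e^{-\zeta_0}-\kappa_1e^{-\zeta_1}-\kappa_2e^{-\zeta_2}+\kappa_3e^{-\zeta_3}\big).
\end{equation}

\emph{Case~1 (distant times):} $t-s\geq t^{2/3}$.
By \eqref{e:poly}, \eqref{e:nu}, and \eqref{e:h},
\[
\kappa_ih\geq ct^{-1/20}\,t^{2/3}\,t^{-21/40}=ct^{11/120}\quad\text{for } 0\leq i\leq3.
\]
Together with \eqref{e:gram}, this proves the ``Moreover'' part. Using also \eqref{e:Dk}, we get
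\[
|\DD\scal{\bx(s)}{\bx(t)}|\leq\sum_{i=0}^3(2+4\zeta_i)e^{-\zeta_i}=O(t^{-3}),
\]
uniformly in $s$. Now use $\|\bx'(t)-\bx'(s)\|^2\leq2\|\bx'(t)\|^2+2\|\bx'(s)\|^2$ and apply \eqref{e:c1} at both $s$ and $t$. For large $s$, the left side of \eqref{e:c2} is thus at most $-\frac12\gamma(t)\rho(t)^2+O(t^{-3})$. This is negative for large $t$, because $\gamma(t)\rho(t)^2\geq ct^{-41/20}$ by \eqref{e:poly}.

\emph{Case~2 (nearby times):} $t-s<t^{2/3}$.
We assume that $s$ is large, so that $s\geq t/2$. On $[s,t]$, each of $\rho,\lambda,\nu$ then varies by a factor of at most $2$. Functions written without an argument are evaluated at $t$. Set $E:=1-e^{-h^2}$, and note that $\min\{1,h^2\}\leq2E$. By \eqref{e:kernel}, \eqref{e:norm}, and \eqref{e:gram},
\begin{equation}\label{e:split}
\|\bx(t)-\bx(s)\|^2=\|\bg(t)-\bg(s)\|^2+2\rho(s)\rho(t)\Psi,
\end{equation}
where
\[
\Psi:=E-\psi_1-\psi_2+\psi_3\quad\text{and}\quad\psi_i:=\kappa_i(1-e^{-\zeta_i}).
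\]
Let $i\in\{1,2,3\}$. Then $\kappa_i\leq\sqrt2\cdot2^{1/20}\lambda\leq2\lambda$, and so $0\leq\psi_i\leq2\lambda E$. From \eqref{e:Dk} and $\zeta e^{-\zeta}\leq1-e^{-\zeta}$, we obtain
\[
|\DD\psi_i|\leq5\psi_i/s\leq20\omega\gamma E.
\]
Moreover, $\DD E\leq0$ by \eqref{e:h}. Thus $\Psi\geq E/2$ and $\DD\Psi\leq60\omega\gamma E$. Since $\omega\leq1/240$ and $\rho(s)\geq\rho(t)$, it follows that
\begin{equation}\label{e:gain}
\DD\big(2\rho(s)\rho(t)\Psi\big)=2\rho(s)\rho(t)\big(\DD\Psi-(\gamma(s)+\gamma(t))\Psi\big)\leq-\tfrac12\gamma\rho^2E.
\end{equation}

Two terms remain. By \eqref{e:derivs} and \eqref{e:h},
\begin{equation}\label{e:loss1}
\|\bx'(t)-\bx'(s)\|^2\leq C\rho^2\nu^2\min\{1,\nu^2(t-s)^2\}\leq C\omega\gamma\rho^2E.
\end{equation}
Next, $t-s\leq h/\nu\leq t^{2/3}h$, and hence $t-s\leq t^{2/3}\min\{1,h\}$. Using \eqref{e:derivs} and $\gamma\geq ct^{-21/20}$, we find that, for large $t$,
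\begin{align}
\DD\|\bg(t)-\bg(s)\|^2&=2\scal{\bg(t)-\bg(s)}{\bg'(t)-\bg'(s)}\notag\\
&\leq C\rho^2(t-s)^2t^{-3}\leq C\rho^2t^{-5/3}E\leq\omega\gamma\rho^2E.\label{e:loss2}
\end{align}
By \eqref{e:split}--\eqref{e:loss2}, the left side of \eqref{e:c2} is at most $(-\frac12+C\omega)\gamma\rho^2E$. To finish, we first choose $\omega$ small and then $t_0$ large.
\end{proof}

\section{The sequence}
\label{s:seq}

Fix $\omega$ and $t_0$ as in Proposition~\ref{p:curve}, with $t_0$ so large that \eqref{e:derivs} holds for $t\geq t_0$. We sample the curve at unit intervals:
\begin{empheq}[box=\bluebox]{equation}
(\forall n\geq1)\quad\bx_n:=\bx(t_0+n).
\end{empheq}

\begin{proposition}\label{p:orbit}
There is a firmly nonexpansive $\bT\colon\bX\to\bX$ with $\Fix\bT=\{\bzero\}$ and $\bT\bx_n=\bx_{n+1}$ for all $n\geq1$. Moreover, $\inf_n\|\bx_n\|/\rho(n)>0$.
\end{proposition}
\begin{proof}
By Cauchy--Schwarz, every continuously differentiable $\bv\colon[0,1]\to\bX$ satisfies
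\[
\|\bv(1)\|^2+\|\bv(1)-\bv(0)\|^2-\|\bv(0)\|^2\leq\int_0^1\Big(\frac{d}{dt}\|\bv(t)\|^2+\|\bv'(t)\|^2\Big)dt.
\]
For $\bv(t)=\bx(t_0+n+t)-\bx(t_0+m+t)$, this and \eqref{e:c2} give \eqref{e:firm1}. For $\bv(t)=\bx(t_0+n+t)$, this and \eqref{e:c1} give \eqref{e:firm2}. The sequence is bounded, and $\scal{\bx_m}{\bx_n}\to0$ as $n\to\infty$ for each $m$. Hence $\bx_n\weakly\bzero$, and Lemma~\ref{l:ext} provides $\bT$. Finally, \eqref{e:norm} and $\theta\leq1/2$ yield
\[
\|\bx_n\|^2\geq\frac{\rho(t_0+n)^2}{2}\geq\frac{n}{2(t_0+n)}\,\rho(n)^2\geq\frac{\rho(n)^2}{2(t_0+1)}.\qedhere
\]
\end{proof}

We now use the cancellation between the two Gaussians.

\begin{proposition}\label{p:means}
We have $\big\|\sum_{k=1}^n\bx_k\big\|=O\big(\sum_{k=1}^nR(k)\big)$.
\end{proposition}
\begin{proof}
Set $\Phi(\eta):=\pi^{-1/4}\int_0^\eta\exp(-\xi^2/2)\,d\xi$. For $0<\mu\leq1$ and $a\in\RR$, define
\[
\bw_\mu(a)\colon\xi\mapsto\tfrac12\big(\Phi(\mu(\xi-2a))-\Phi(\xi-2a)\big),
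\]
which belongs to $L^2(\RR)$. Then
\[
\partial_a\bw_\mu(a)=\bu_1(a)-\bu_\mu(a)\quad\text{and}\quad\|\mu\partial_\mu\bw_\mu(a)\|\leq C\mu^{-1/2}.
\]
As $\bw_1(a)=\bzero$, integration over $[\mu,1]$ gives $\|\bw_\mu(a)\|\leq C\mu^{-1/2}$. Now set
\[
\bV(t):=\frac{\rho(t)}{\nu(t)}\,\bw_{\lambda(t)}(\tau(t)).
\]
Since $\tau'=\nu$, the chain rule gives
\[
\bV'=\bx+\frac\rho\nu\Big(\big(\ln(\rho/\nu)\big)'\,\bw_\mu(\tau)+(\ln\lambda)'\,\mu\partial_\mu\bw_\mu(\tau)\Big)\Big|_{\mu=\lambda}.
\]
Both logarithmic derivatives have modulus at most $2/t$, and $\rho/(\nu\sqrt\lambda)=tR/\omega$. Together with \eqref{e:derivs}, this shows that, for $t\geq t_0$,
\[
\|\bV(t)\|=O(tR(t)),\quad\|\bV'(t)-\bx(t)\|=O(R(t)),\quad\|\bx'(t)\|=O(R(t)).
\]
Comparing the sum with the integral of the curve, we obtain
\begin{align*}
\Big\|\sum_{k=1}^n\bx_k\Big\|&\leq\Big\|\int_{t_0}^{t_0+n}\bx(t)\,dt\Big\|+\int_{t_0}^{t_0+n}\|\bx'(t)\|\,dt\\
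&\leq\|\bV(t_0)\|+\|\bV(t_0+n)\|+O\Big(\int_{t_0}^{t_0+n}R(t)\,dt\Big).
\end{align*}
Because $R$ is positive and decreasing, each of the last three terms is $O(\sum_{k=1}^nR(k))$.
\end{proof}

\section{Main results}
\label{s:main}

\subsection{A rate for the means gives a rate for the iterates}

\begin{theorem}[Tauberian inequality]\label{t:upper}
There is an absolute constant $C$ with the following property. Let $\bT\colon\bX\to\bX$ be firmly nonexpansive, let $\bp\in\Fix\bT$, let $\bx_1\in\bX$, and let $(r_n)_{n\geq1}$ be a rate such that $\|\by_n-\bp\|\leq r_n$ for all $n\geq1$. Then
\begin{equation}
(\forall n\geq1)\quad\|\bx_{16n}-\bp\|\leq C\bigg(\sum_{k=1}^n\frac{1}{k^{3/2}\,r_k}\bigg)^{-1}.
\end{equation}
For $\alpha$-averaged $\bT$, the same holds with $C\max\{1,\sqrt{\alpha/(1-\alpha)}\}$ in place of $C$.
\end{theorem}
\begin{proof}
After a translation, $\bp=\bzero$ and we are in the setting of Section~\ref{s:corr}. We may assume that $\bx_{16n}\neq\bzero$. Choose $m\in\NN$ with $n\leq4^m<4n$. For $j\geq1$, comparison with an integral gives $\sum_{4^{j-1}<k\leq4^j}k^{-3/2}\leq2\cdot2^{-j}$. Recalling \eqref{e:aj}, we deduce that
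\[
\sigma_n\leq2\sum_{j=0}^ma_j.
\]
For $0\leq j\leq m+1$, set $i(j):=\lfloor\log_2\|\bx_{4^j}\|\rfloor$; these integers decrease with $j$. Given an integer $i\geq i(m+1)$, consider the indices $j\in\{0,\ldots,m\}$ with $i(j+1)=i$. All of them, except possibly the smallest, also satisfy $i(j)=i$. Rescale the orbit and the rate by $2^{-i}$, which multiplies each $a_j$ by $2^i$. Then apply \eqref{e:single} to the smallest index and Proposition~\ref{p:phase} to the others. In terms of the original numbers $a_j$, the result is
\[
\sum_{j\colon i(j+1)=i}a_j\leq\frac{C_0+23}{\sqrt\beta}\,2^{-i}.
\]
Summing over $i\geq i(m+1)$, we conclude that
\[
\sigma_n\leq\frac{4(C_0+23)}{\sqrt\beta}\,2^{-i(m+1)}\leq\frac{8(C_0+23)}{\sqrt\beta\,\|\bx_{4^{m+1}}\|}\leq\frac{8(C_0+23)}{\sqrt\beta\,\|\bx_{16n}\|}.\qedhere
\]
\end{proof}

\subsection{Iterates that are as slow as possible}

\begin{theorem}[optimality]\label{t:lower}
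Let $(r_n)_{n\geq1}$ be a rate such that either $\inf_n\sqrt n\,r_n>0$, or $r_n=n^{-b}$ for all $n$ with $1/2<b<1$. Then there are a firmly nonexpansive $\bT\colon\bX\to\bX$ with $\Fix\bT=\{\bzero\}$, a point $\bx_1\in\bX$, and $c>0$ such that
\begin{equation}
(\forall n\geq1)\quad\|\by_n\|\leq r_n\quad\text{and}\quad\|\bx_n\|\geq\frac{c}{\sigma_n}.
\end{equation}
\end{theorem}
\begin{proof}
In the first case, take $\theta$ from Example~\ref{ex:adapt}. In the second case, $\sigma_n\geq n^{b-1/2}$, and we take $\theta$ from Example~\ref{ex:const}. Propositions~\ref{p:orbit} and~\ref{p:means} provide $\bT$ and $\bx_1$ with $\inf_n\sigma_n\|\bx_n\|>0$ and $\|\by_n\|=O(r_n)$. Rescaling completes the proof.
\end{proof}

\subsection{The rates that force strong convergence}

\begin{theorem}[exact test]\label{t:test}
For every rate $(r_n)_{n\geq1}$, the following are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
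\item\label{T1} Whenever $\bT\colon\bX\to\bX$ is firmly nonexpansive, $\bp\in\Fix\bT$, $\bx_1\in\bX$, and $\|\by_n-\bp\|=O(r_n)$, we have $\bx_n\to\bp$.
\item\label{T2} The same holds for all averaged mappings.
\item\label{T3} $\displaystyle\sum_{n=1}^\infty\frac{1}{n^{3/2}\,r_n}=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{T3}$\Rightarrow$\ref{T2}: Apply Theorem~\ref{t:upper} to a constant multiple of the rate.

\ref{T2}$\Rightarrow$\ref{T1}: Firmly nonexpansive mappings are averaged.

\ref{T1}$\Rightarrow$\ref{T3}: Suppose that the series has a finite sum $\sigma_\infty$. The terms with index in $\left[n,2n\right[$ show that $\sigma_\infty\geq2^{-3/2}/(\sqrt n\,r_n)$. Hence $\inf_n\sqrt n\,r_n>0$. Theorem~\ref{t:lower} now yields an orbit with $\|\by_n\|\leq r_n$ and $\|\bx_n\|\geq c/\sigma_\infty$ for all $n$, so \ref{T1} fails.
\end{proof}

\begin{example}\label{ex:table}
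For firmly nonexpansive $\bT$ and $\bp\in\Fix\bT$, each bound on the left implies the corresponding bound on the right. In no row can the $O$ on the right be replaced by $o$.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
$\|\by_n-\bp\|$ & & $\|\bx_n-\bp\|$\\
\midrule
$O(n^{-b})$ & $1/2<b<1$ & $O(n^{1/2-b})$\\
$O(1/\sqrt n)$ & & $O(1/\ln n)$\\
$O((\ln n)^b/\sqrt n)$ & $0<b<1$ & $O((\ln n)^{b-1})$\\
$O(\ln n/\sqrt n)$ & & $O(1/\ln\ln n)$\\
$O((\ln n)^b/\sqrt n)$ & $b>1$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}
\begin{proof}
After a change of finitely many terms, each sequence on the left is a rate. The sequence on the right has the order of $1/\sigma_n$, and also that of $1/\sigma_{\lfloor n/16\rfloor}$. Apply Theorems~\ref{t:upper} and~\ref{t:lower}.
\end{proof}

\begin{remark}
We add two comments on the scope of these results.
\begin{enumerate}[label=\rm(\roman*)]
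\item Theorems~\ref{t:upper} and~\ref{t:test} hold for every rate. We claim optimality of the quantitative bound only for the rates in Theorem~\ref{t:lower}.
\item By Fact~\ref{f:prox}, the mappings that realize the last row of the table are neither proximal mappings nor compositions of two proximal mappings.
\end{enumerate}
\end{remark}

\section{Acute orbits: a different threshold}
\label{s:acute}

Call an orbit \emph{acute} if $\scal{\bx_m}{\bx_n}\geq0$ for all $m,n\geq1$. Our last result shows that no choice of mesh in Fact~\ref{f:BT} comes close to the threshold of Theorem~\ref{t:test}. It also shows that those meshes are the best one can do among acute orbits.

\begin{theorem}[exact test for acute orbits]\label{t:acute}
For every rate $(r_n)_{n\geq1}$, the following are equivalent:
\begin{enumerate}[label=\rm(\roman*)]
\item\label{A1} Some firmly nonexpansive $\bT\colon\bX\to\bX$ with $\bT\bzero=\bzero$ has an acute orbit such that $\bx_n\not\to\bzero$ and $\|\by_n\|=O(r_n)$.
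\item\label{A2} For some mesh, the orbit of Fact~\ref{f:BT} satisfies $\|\by_n\|=O(r_n)$.
\item\label{A3} $\displaystyle\sum_{n=1}^\infty\frac{1}{n^2\,r_n^4}<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{A2}$\Rightarrow$\ref{A1}: This is contained in Fact~\ref{f:BT}.

\ref{A1}$\Rightarrow$\ref{A3}: After rescaling the orbit and multiplying the rate by a constant, we have $\|\bx_n\|\geq1$ and $\|\by_n\|\leq r_n$ for all $n$. We use the notation of Section~\ref{s:corr}. Given $n$, let $k$ be the largest integer in $\{1,\ldots,n\}$ with $(k-1)d_n\leq1/2$. Then $k=n$ or $kd_n>1/2$, so $1/k\leq1/n+2d_n$. Acuteness and Lemma~\ref{l:F}\ref{F2} give
\[
9n^2r_n^2\geq\|\bS_{3n}\|^2=\sum_{i,j=1}^{3n}\scal{\bx_i}{\bx_j}\geq nF_n(k)\geq\frac{nk}{4}.
\]
Hence $1/(nr_n^2)\leq36(1/n+2d_n)$, and the right side is square summable by \eqref{e:basic}.

\ref{A3}$\Rightarrow$\ref{A2}: Set $b_k:=1/(k^2r_k^4)$ and $B:=\sum_{k\geq1}b_k$, and define the mesh increments by
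\[
d_n:=\sqrt{\frac{\Delta_n}{128B}},\quad\text{where}\quad\Delta_n:=\sum_{k=1}^\infty\frac{kb_k}{(k+n)^2}.
\]
Since $\sum_{n\geq1}(k+n)^{-2}\leq1/k$, we have $\sum_n\Delta_n\leq B$, and so $(d_n)_{n\geq1}\in\ell^2$. Since $\Delta_1\leq B/4$, we have $d_1\leq1/8$. The terms with $n\leq k<2n$ give $\Delta_n\geq1/(18n^2r_n^4)$. Thus there is $c>0$ such that
\begin{equation}\label{e:ndn}
(\forall n\geq1)\quad nd_n\geq c/r_n^2\geq c/r_1^2;
\end{equation}
in particular, $(d_n)_{n\geq1}\notin\ell^1$. Next, $m^{-3}\leq m^{-2}-(m+1)^{-2}$ for $m\geq2$. Combining this with Cauchy--Schwarz, we obtain
\[
\Delta_n^2\leq B\sum_{k=1}^\infty\frac{k^2b_k}{(k+n)^4}\leq B\sum_{k=1}^\infty\frac{kb_k}{(k+n)^3}\leq B(\Delta_n-\Delta_{n+1}).
\]
Because $(1-2x)(1+x)^2\leq1$ for $x\geq0$, it follows that
\[
d_{n+1}^2\leq d_n^2(1-128d_n^2)\leq\frac{d_n^2}{(1+64d_n^2)^2}.
\]
So \eqref{e:mesh} holds. Finally, \eqref{e:BTrate} and \eqref{e:ndn} give $\|\by_n\|=O(r_n)$.
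\end{proof}

In summary, suppose that a firmly nonexpansive orbit converges to $\bzero$ weakly but not strongly, and let $\varepsilon>0$. Its Ces\`aro means can be $O((\ln n)^{1+\varepsilon}/n^{1/2})$, but they cannot be $O(\ln n/n^{1/2})$. If the orbit is acute, they can be $O((\ln n)^{1/4+\varepsilon}/n^{1/4})$, but they cannot be $O((\ln n)^{1/4}/n^{1/4})$.

\end{document}
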